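\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Error Bound for\\ One-shot Distributed Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the error bound of He, Lv, Yang, and Huang for one-shot kernel PCA with distributed features.
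The proof rests on the observation that the fused kernel matrix lies below the true one in the semidefinite order.
It covers linear and RBF kernels together and invokes no subspace perturbation theorem.
It also yields a stronger bound, in which the square root of the sample size is replaced by that of the target dimension.
Two examples show that the constant cannot be lowered for either kernel.
\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} principal component analysis (KPCA) \cite{scholkopf} describes $T$ samples by the $D$ leading eigenvectors $\vV$ of their kernel matrix $\vK$.
When the data are spread over $J$ agents, none of them can form $\vK$ alone.
The horizontal regime, where the agents hold different samples, has been studied for both PCA \cite{balcan14,fan} and KPCA \cite{balcan16}.
For KPCA in the vertical regime, where they hold different features, see \cite{he,cheung}.

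In the one-shot algorithm DKPCA of He, Lv, Yang, and Huang \cite{he}, each agent transmits $D$ local eigenpairs, from which a fusion center builds a matrix $\hat\vK$ and extracts its leading eigenvectors $\hat\vV$.
Let $\delta=\lambda_D(\vK)-\lambda_{D+1}(\vK)$, and let $\lambda^{(j)}_{D+1}$ be the largest eigenvalue that agent $j$ discards.
Their main result \cite[Theorem~1]{he} is
\begin{equation}\label{equ: original}
\|\sin\Theta(\vV,\hat\vV)\|_F\le \frac{J\sqrt{N}\,\max_j\lambda^{(j)}_{D+1}}{\delta},
\end{equation}
with $N=T-D$ for linear kernels and $N=T$ for RBF kernels.

Two points need care in a proof of (\ref{equ: original}).
First, for RBF kernels the local errors pass through a product of $J$ matrices.
Second, the bound has both the true gap $\delta$ and the constant one.
The Davis--Kahan $\sin\Theta$ theorem \cite{davis} has the constant one, but it uses the mixed gap $\lambda_D(\vK)-\lambda_{D+1}(\hat\vK)$.
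The variant in \cite{yu} uses $\delta$, but it loses a factor of two.

In this letter, we settle both points with the single inequality
\begin{equation}\label{equ: sandwich}
0\preceq \vK-\hat\vK\preceq\varepsilon\vI,\qquad \varepsilon=\sum\nolimits_j\lambda^{(j)}_{D+1}.
\end{equation}
Its left half shows that the mixed gap is at least $\delta$, and its right half bounds the size of the error.
A stronger form of (\ref{equ: original}) then follows by writing $\vK-\hat\vK$ in the two eigenbases.

\section{Error of distributed kernel PCA}

\subsection{Preliminaries and Notations}

All matrices are real.
For symmetric matrices, $\vA\preceq\vA'$ means that $\vA'-\vA$ is positive semidefinite (PSD).
The entrywise product is written $\circ$, and $\one$ is the all-ones vector.
An empty entrywise product equals $\one\one^\top$.

The kernel is either $\vx^\top\vy$ (linear) or $\exp(-\|\vx-\vy\|_2^2/(2\sigma^2))$ (RBF).
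Evaluating it on the features of agent $j$ gives a $T\times T$ PSD matrix $\vK^{(j)}$, which has unit diagonal in the RBF case.
Fix $1\le D<T$.
Let $\hat\vK^{(j)}$ consist of the $D$ leading terms of a spectral decomposition of $\vK^{(j)}$, and put $\varepsilon_j=\lambda^{(j)}_{D+1}$.
By construction,
\begin{equation}\label{equ: local}
\hat\vK^{(j)}\succeq0,\qquad 0\preceq\vR^{(j)}\triangleq\vK^{(j)}-\hat\vK^{(j)}\preceq\varepsilon_j\vI .
\end{equation}
Inner products and squared distances are sums over features.
Hence the global kernel matrix and its DKPCA estimate are
\begin{equation*}
\vK=\sum\nolimits_j\vK^{(j)},\qquad \hat\vK=\sum\nolimits_j\hat\vK^{(j)}
\end{equation*}
in the linear case, and
\begin{equation*}
\vK=\vK^{(1)}\circ\cdots\circ\vK^{(J)},\qquad \hat\vK=\hat\vK^{(1)}\circ\cdots\circ\hat\vK^{(J)}
\end{equation*}
in the RBF case.

Let $\{\vv_i\}$ and $\{\hat\vv_k\}$ be orthonormal eigenbases of $\vK$ and $\hat\vK$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_T$ and $\hat\lambda_1\ge\cdots\ge\hat\lambda_T$.
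Ties may be broken arbitrarily, both here and at the agents.
Set $\vV=[\vv_1\cdots\vv_D]$ and $\hat\vV=[\hat\vv_1\cdots\hat\vv_D]$.
The diagonal matrix $\Theta(\vV,\hat\vV)$ lists the principal angles, whose cosines are the singular values of $\vV^\top\hat\vV$.
Since $\sum_{k=1}^T(\vv_i^\top\hat\vv_k)^2=1$ for each $i$,
\begin{equation}\label{equ: sin}
\|\sin\Theta(\vV,\hat\vV)\|_F^2=D-\|\vV^\top\hat\vV\|_F^2=\!\!\sum_{i\le D<k}\!\!(\vv_i^\top\hat\vv_k)^2 .
\end{equation}

We use two classical facts about the order $\preceq$ and include their proofs.
\begin{itemize}
\item \emph{Schur \cite{schur}: if $\vB\succeq0$ and $\vA\preceq\vA'$, then $\vA\circ\vB\preceq\vA'\circ\vB$.}
Write $\vB=\sum_l\vb_l\vb_l^\top$ and $\vC=\vA'-\vA$. For every $\vz$,
\[
\vz^\top(\vC\circ\vB)\vz=\sum\nolimits_l(\vz\circ\vb_l)^\top\vC(\vz\circ\vb_l)\ge0 .
\]
Taking $\vA=0$ shows that entrywise products of PSD matrices are PSD.
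\item \emph{Weyl \cite{weyl}: if $\hat\vK\preceq\vK$, then $\hat\lambda_{D+1}\le\lambda_{D+1}$.}
The span of $\hat\vv_1,\dots,\hat\vv_{D+1}$ contains a unit vector $\vz$ orthogonal to $\vv_1,\dots,\vv_D$, and
\[
\hat\lambda_{D+1}\le\vz^\top\hat\vK\vz\le\vz^\top\vK\vz\le\lambda_{D+1}.
\]
\end{itemize}

\subsection{One proof for both kernels}

\textbf{Approximation Analysis.}
As is implicit in (\ref{equ: original}), we assume $\delta>0$.
Nothing else is required of the data.

\begin{theorem}\label{the: main}
For linear and RBF kernels, the output of DKPCA satisfies
\begin{equation}\label{equ: main}
\|\sin\Theta(\vV,\hat\vV)\|_F\le\frac{\sqrt{\min\{D,T-D\}}\;\sum_j\lambda^{(j)}_{D+1}}{\lambda_D(\vK)-\lambda_{D+1}(\vK)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\vE=\vK-\hat\vK$.
Truncating the local matrices one at a time gives $\vE=\sum_j\vR^{(j)}\circ\vB^{(j)}$, where $\vB^{(j)}=\one\one^\top$ in the linear case and
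\[
\vB^{(j)}=\hat\vK^{(1)}\circ\cdots\circ\hat\vK^{(j-1)}\circ\vK^{(j+1)}\circ\cdots\circ\vK^{(J)}
\]
in the RBF case.
By (\ref{equ: local}) and the unit diagonal of RBF matrices, each factor is PSD with diagonal entries in $[0,1]$.
So in both cases $\vB^{(j)}$ has these two properties, and Schur's fact gives
\begin{equation}\label{equ: one agent}
0\preceq\vR^{(j)}\circ\vB^{(j)}\preceq\varepsilon_j\vI\circ\vB^{(j)}\preceq\varepsilon_j\vI .
\end{equation}
Summing over $j$ proves $0\preceq\vE\preceq\varepsilon\vI$, which is (\ref{equ: sandwich}).

Now let $i\le D<k$.
Since $\hat\vK\preceq\vK$, Weyl's fact gives $\lambda_i-\hat\lambda_k\ge\lambda_D-\hat\lambda_{D+1}\ge\delta$.
The eigenvalue equations give
\begin{equation}\label{equ: entry}
\vv_i^\top\vE\hat\vv_k=(\lambda_i-\hat\lambda_k)\,\vv_i^\top\hat\vv_k .
\end{equation}
Squaring, summing, and using (\ref{equ: sin}), we obtain
\[
\delta^2\|\sin\Theta(\vV,\hat\vV)\|_F^2\le\sum_{i\le D<k}(\vv_i^\top\vE\hat\vv_k)^2 .
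\]
The terms on the right form a $D\times(T-D)$ array.
By orthonormality, row $i$ sums to at most $\|\vE\vv_i\|_2^2\le\varepsilon^2$, and column $k$ sums to at most $\|\vE\hat\vv_k\|_2^2\le\varepsilon^2$.
The total is therefore at most $\min\{D,T-D\}\,\varepsilon^2$.
\end{proof}

Theorem~\ref{the: main} contains both cases of (\ref{equ: original}), because $\min\{D,T-D\}\le N$ and $\sum_j\lambda^{(j)}_{D+1}\le J\max_j\lambda^{(j)}_{D+1}$.
For $T=537$ and $D=10$, as in an RBF experiment of \cite{he}, it lowers the bound by a factor of more than seven.

\textbf{Relation to earlier arguments.}
The proof of (\ref{equ: original}) is deferred in \cite{he} to supplemental material that we have not been able to consult, and we know of no other proof.
We therefore cannot compare the two line by line or rule out common steps.
The usual source of a bound with the true gap is \cite[Theorem~2]{yu}, whose proof estimates how far the eigenvalues move, using Weyl's perturbation bound and the Wielandt--Hoffman theorem.
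That estimate is where its factor of two arises.
The proof above omits the estimate, since it needs only the direction in which one eigenvalue moves.

The individual tools are not new.
Inequality (\ref{equ: one agent}) is Schur's bound for entrywise products \cite{schur}.
Identity (\ref{equ: entry}) is the standard way to prove the Frobenius case of the Davis--Kahan theorem \cite{davis}.
One-sided bounds for sums of truncation errors are familiar from matrix sketching \cite{liberty} and distributed linear PCA \cite{balcan14}.
Seelmann \cite{seelmann} used semidefiniteness of a perturbation to save a factor of two in the $\sin2\Theta$ theorem.
Our contribution is to combine these ideas through (\ref{equ: sandwich}), which holds for both fusion rules.

\textbf{Self-adaptive local ranks.}
The proof uses the local truncations only through (\ref{equ: local}).
Agent $j$ may thus send any number $D^{(j)}$ of leading eigenpairs, with $\varepsilon_j=\lambda^{(j)}_{D^{(j)}+1}$ and $\lambda^{(j)}_{T+1}=0$.
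In the self-adaptive strategy of \cite{he}, only eigenvalues not exceeding a threshold $\tau$ are discarded.
Its error is therefore at most $J\tau\sqrt{\min\{D,T-D\}}/\delta$.

\section{Examples}

The following examples show that the constant one in (\ref{equ: main}) is optimal for each kernel.
They play no role in the proof.
Both have centered data and depend on a parameter $\eta\in(0,1)$.

\textbf{Linear Kernels.}
Let $J\ge2$ and $T>2D$.
Take orthogonal projections $\vP,\vQ$ of rank $D$ with $\vP\vQ=0$ and $\vP\one=\vQ\one=0$.
Let the local data matrices be the PSD square roots of
\[
\vK^{(1)}=(J-1)\vP,\qquad\vK^{(j)}=\vP+(1+\eta)\vQ\quad(j\ge2).
\]
The first agent discards nothing and the others discard $\vP$, so
\begin{align*}
\vK&=(J-1)\big(2\vP+(1+\eta)\vQ\big),\\
\hat\vK&=(J-1)\big(\vP+(1+\eta)\vQ\big).
\end{align*}
Thus $\vV$ spans the range of $\vP$, $\hat\vV$ spans the range of $\vQ$, and the error is $\sqrt D$.
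Since $\varepsilon=J-1$ and $\delta=(J-1)(1-\eta)$, the bound (\ref{equ: main}) equals $\sqrt D/(1-\eta)$.
It tends to the error as $\eta\to0$.

\textbf{RBF Kernels.}
Let $T=4$, $D=3$, $J=2$, and $t=\sigma^{-2}$.
Put $\vs_1=(1,1,-1,-1)^\top$, $\vs_2=(1,-1,1,-1)^\top$, and $\vs_3=\vs_1\circ\vs_2$.
Together with $\one$, these vectors are orthogonal and form a group under $\circ$.
A single feature with values $\sqrt a\,\vs_l$ has kernel matrix
\[
\tfrac12(1+e^{-2at})\one\one^\top+\tfrac12(1-e^{-2at})\vs_l\vs_l^\top .
\]
Hence, as $t\to0$, the three features $\sqrt{a_l}\,\vs_l$ give the matrix
\[
\big(1+\mathcal O(t)\big)\one\one^\top+\sum\nolimits_l\big(a_lt+\mathcal O(t^2)\big)\vs_l\vs_l^\top .
\]
Call a matrix of this form of type $(a_1,a_2,a_3)$.
Its eigenvalues are four times the displayed coefficients, and types add under $\circ$.

Give the agents the types $(2,1,0)$ and $(2,1,1+\eta)$.
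For small $t$ they discard $\vs_3$ and $\vs_2$, respectively, so $\vK$ has type $(4,2,1+\eta)$ and $\hat\vK$ has type $(4,1,1+\eta)$.
Thus $\vV$ omits $\vs_3$, $\hat\vV$ omits $\vs_2$, and the error is $1$.
Here $\varepsilon=4t+\mathcal O(t^2)$ and $\delta=4(1-\eta)t+\mathcal O(t^2)$.
The bound (\ref{equ: main}) therefore tends to $1$ as $t\to0$ and then $\eta\to0$.

\section{Conclusion}
This letter derived the error bound of DKPCA from one semidefinite inequality and one eigenvector identity.
The same argument serves linear and RBF kernels and allows unequal local ranks.
It improves the factors $\sqrt{T-D}$ and $\sqrt T$ of \cite{he} to $\sqrt{\min\{D,T-D\}}$, with an optimal constant.

\begin{thebibliography}{12}

\bibitem{scholkopf}
B.~Sch\"olkopf, A.~Smola, and K.-R. M\"uller, ``Nonlinear component analysis as a kernel eigenvalue problem,'' \emph{Neural Comput.}, vol.~10, no.~5, pp.~1299--1319, 1998.

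\bibitem{balcan14}
M.-F. Balcan, V.~Kanchanapally, Y.~Liang, and D.~Woodruff, ``Improved distributed principal component analysis,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2014, arXiv:1408.5823.

\bibitem{fan}
J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu, ``Distributed estimation of principal eigenspaces,'' \emph{Ann. Statist.}, vol.~47, no.~6, pp.~3009--3031, 2019.

\bibitem{balcan16}
M.-F. Balcan, Y.~Liang, L.~Song, D.~Woodruff, and B.~Xie, ``Communication efficient distributed kernel principal component analysis,'' in \emph{Proc. ACM SIGKDD}, 2016, pp.~725--734.

\bibitem{he}
F.~He, K.~Lv, J.~Yang, and X.~Huang, ``One-shot distributed algorithm for PCA with RBF kernels,'' arXiv:2005.02664, 2020.

\bibitem{cheung}
Y.-M. Cheung \emph{et al.}, ``Vertical federated principal component analysis and its kernel extension on feature-wise distributed data,'' arXiv:2203.01752, 2022.

\bibitem{davis}
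C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp.~1--46, 1970.

\bibitem{yu}
Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, vol.~102, no.~2, pp.~315--323, 2015, arXiv:1405.0680.

\bibitem{schur}
I.~Schur, ``Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen,'' \emph{J. Reine Angew. Math.}, vol.~140, pp.~1--28, 1911.

\bibitem{weyl}
H.~Weyl, ``Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen,'' \emph{Math. Ann.}, vol.~71, pp.~441--479, 1912.

\bibitem{liberty}
E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{Proc. ACM SIGKDD}, 2013, pp.~581--588.

\bibitem{seelmann}
A.~Seelmann, ``Semidefinite perturbations in the subspace perturbation problem,'' arXiv:1708.02463, 2017.

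\end{thebibliography}

\end{document}
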